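# On the number of distinguishable distributions in a statistical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** LaMont and Wiggins proposed that the Gibbs entropy of Bayesian inference counts distinguishable distributions, and that an objective prior should give each of them unit weight. We prove finite-sample forms of both proposals. The data are i.i.d., and the model is any Hellinger-compact family whose log-likelihood ratios have second moments at most a constant times the squared Hellinger distance. It may be singular, sloppy or nonparametric. Let $K$ be the sample size $N$ times the minimax prediction risk at sample size $N/2$. The log-number of distributions that $N$ observations can tell apart equals the maximal mutual information to within $O(1+\sqrt K)$, which is optimal. It equals the maximal magnitude of the Gibbs entropy to within $O(1+K^{2/3})$. The heaviest measure whose Gibbs entropy vanishes on its own support weights every submodel by its count, up to errors of this type and a blurring at the estimation scale. Its posterior contracts at the local minimax rate for a constant fraction of the sample. If the risk is regularly varying and $K\gg\log^2N$, counting also gives the minimax Kullback–Leibler risk with its sharp constant, and the same constant holds at every fixed confidence level. In that regime, under a $\chi^2$ form of the hypothesis, the largest learning capacity over priors is of order $K^{3/2}$.

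## I. Introduction

How many distributions can a finite sample tell apart? Several accounts of model complexity rest on this number [2, 3], but it has been evaluated mainly for smooth models of fixed dimension in the large-sample limit. LaMont and Wiggins [1] approached it through thermodynamics. Reading the sample size as an inverse temperature, they defined a Gibbs entropy and a learning capacity. They argued from asymptotics and solvable examples that the entropy counts distinguishable distributions, and proposed to use it in singular and sloppy models too.

We develop this proposal rigorously. Our standing assumptions are compactness and one moment condition on pairs of distributions, Eq. (1). No smoothness, convexity or finite dimension is assumed.

### A. Counting distributions

Is there a Boltzmann formula for inference? We show that the operational count, the maximal mutual information and the maximal Gibbs entropy agree. The error is sublinear in an effective dimension $K$ and has no further dependence on the sample size or the volume of the model. The formula therefore fixes even the terms proportional to the dimension, which decide model selection.

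### B. Choosing a prior

Can a prior give unit weight to each distinguishable distribution? The generalized principle of indifference (GPI) of [1] asks for a measure with vanishing Gibbs entropy. Every unit point mass satisfies this condition, so a selection rule is needed. We impose the condition on the support of the measure and select the solution of largest mass. This solution exists, approximately counts all submodels at once, and gives an optimal rate of posterior contraction.

### C. Learning curves

Does the count determine how well a model can be learned? Metric entropy gives minimax rates up to constant factors [4, 5]. For regularly varying risks with $K\gg\log^2N$, we show that the growth of the count gives the constant too. With a stronger moment condition, the same analysis determines how abruptly a Bayesian learning curve can fall.

### D. Outline

Sec. II defines the quantities. Sec. III states the results and works two examples. Sec. IV compares them with earlier work. The appendices contain the proofs.

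## II. Methods

### A. Models

A *model* is a set $\Theta$ of probability densities $q_\theta$ that is compact in the Hellinger distance,
$$h^2(\theta,\theta')=\int(\sqrt{q_\theta}-\sqrt{q_{\theta'}})^2 .$$
Parameters giving the same density are identified, so singular parametrizations need no special treatment. A *submodel* is a nonempty closed subset, and $\mathcal B(\theta,t)$ is a closed ball. Observations are i.i.d., $q_\theta(x^n)$ is their joint density, and $N\ge2$.

We assume throughout that, for some $B\ge4$,
$$\int q_\theta\log^2\frac{q_\theta}{q_{\theta'}}\le B\,h^2(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta. \tag{1}$$
If all likelihood ratios are at most $R$, then (1) holds with $B=(2+\log R)^2$. It also holds for regression with Gaussian noise, a fixed input distribution and any uniformly bounded class of regression functions.

The letter $c$ denotes positive constants that depend only on $B$ and on the error level $\epsilon$ introduced below.

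### B. Thermodynamic quantities

For a finite measure $w$ on $\Theta$, define
$$Z_w(x^n)=\int q_\theta(x^n)\,w(d\theta),\qquad i_n=\log\frac{q_\theta(X^n)}{Z_w(X^n)},\qquad D_n(\theta;w)=\mathbb E_\theta\, i_n .$$
For a probability measure $\pi$, the mutual information is $I_n(\pi)=\int D_n(\theta;\pi)\,d\pi$. Its increment $G_n=I_n-I_{n-1}$ is the Bayes risk, in Kullback–Leibler loss, of estimating $q_\theta$ from $n-1$ observations. Hence $G_n$ is nonincreasing in $n$.

The finite-difference Gibbs entropy and learning capacity of [1] are
$$\overline S(\theta;w)=N(D_N-D_{N-1})-D_N,\qquad \overline C(\pi)=N^2(G_{N-1}-G_N).$$
Multiplying $w$ by $a$ adds $\log a$ to $\overline S$. The magnitude of the prior-averaged entropy is
$$W(\pi)=-\int\overline S(\theta;\pi)\,d\pi=I_N-NG_N\ \ge 0 .$$
This is the dual total correlation of the sample, in the sense of Han [6].

### C. Three counts and an effective dimension

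Let $A$ be a submodel. Define $\Omega_n^\epsilon(A)$ as the largest $M$ for which there are $\theta_1,\dots,\theta_M\in A$ and disjoint events $E_1,\dots,E_M$ with $P_{\theta_j}(X^n\in E_j)\ge1-\epsilon$. We compare the following quantities, with maxima taken over priors on $A$.

| Quantity | Interpretation |
|---|---|
| $\log\Omega_N^\epsilon(A)$ | Log-number of distinguishable distributions |
| $I_N^*(A)=\max_\pi I_N(\pi)$ | Maximal information |
| $W^*(A)=\max_\pi W(\pi)$ | Maximal magnitude of the Gibbs entropy |

Let $g_n(A)=\max_\pi G_n(\pi)$ and $g_n=g_n(\Theta)$. This is the minimax Kullback–Leibler risk from $n-1$ observations (Appendix A3). The *effective dimension* and the *fluctuation scale* are
$$K=N g_{\lfloor N/2\rfloor},\qquad \sigma=\sqrt{1+16BK}.$$
If $g_n\approx d/2n$, as equipartition predicts for $d$ parameters, then $K\approx d$. In general $K\le3I_N^*(\Theta)$, because $I_n\ge nG_n$.

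## III. Results

### A. Fluctuations of the free energy

The log-evidence involves $N$ random observations, and the information $I_N$ can be far larger than $K$. Nevertheless, relative to the true likelihood, the log-evidence fluctuates only on the scale $\sqrt K$.

**Lemma 1.** For every prior $\pi$, with $\theta\sim\pi$,
$$\mathbb E\,[i_n-D_n(\theta;\pi)]^2\le 8B\,n\,G_n(\pi).$$
For $\lfloor N/2\rfloor\le n\le2N$, this is at most $\sigma^2$.

The centering depends on $\theta$. This allows the bound to cover inhomogeneous priors and priors at a phase transition.

### B. Boltzmann's formula

**Theorem 1.** Assume (1), and let $A$ be a submodel. For $0<\epsilon<1$ and $N\le n\le 2N$,
$$-\sigma\sqrt{\frac2\epsilon}-\log\frac2\epsilon\ \le\ \log\Omega_n^\epsilon(A)-I_n^*(A)\ \le\ \frac{2\sigma}{\sqrt{1-\epsilon}}+\log\frac{8}{(1-\epsilon)^2}. \tag{2}$$
Moreover,
$$I_N^*(A)-9\sigma^{4/3}\le W^*(A)\le I_N^*(A). \tag{3}$$

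Consider any sequence of models and sample sizes with $B$ bounded and $I_N^*(\Theta)\to\infty$. Then the three counts of $\Theta$ are asymptotically equal for each fixed $\epsilon$. The dimension may grow with $N$ in any way.

### C. The generalized principle of indifference

Call a nonzero finite measure $w$ *indifferent* if $\overline S(\theta;w)=0$ on its support. A unit point mass has $D_n$ linear in $n$, so its entropy vanishes on all of $\Theta$. We look for the opposite extreme.

Let $L$ be a sufficiently large constant depending only on $B$, and set
$$n_0=1+\Big\lfloor \frac{N}{512B}\Big\rfloor,\qquad K'=1+Ng_{n_0},\qquad \rho_N^2=\frac{LK'}{N}.$$
Call a radius $\rho$ *admissible at* $\theta$ if $N\rho^2\ge L$ and
$$g_{n_0}\big(\mathcal B(\theta,2t)\big)\le \frac{t^2}{256B}\qquad\text{for all }t\ge\rho .$$
The least admissible radius is a local minimax rate for a constant fraction of the sample, with a floor of order $N^{-1/2}$. The global radius $\rho_N$ is admissible everywhere. Write $A^\rho$ for the closed $\rho$-neighborhood of $A$.

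**Theorem 2.** Assume (1). There is an indifferent measure of largest mass, and every such measure $w$ has the following properties.

(i) Its mass is $e^{W^*(\Theta)}$, and $\overline S(\theta;w)\ge0$ for all $\theta\in\Theta$.

(ii) For every submodel $A$,
$$\log w(A)\le\log\Omega_N^\epsilon(A)+c\,\sigma,\qquad \log w(A^{\rho_N})\ge\log\Omega_N^\epsilon(A)-c\,K'^{\,2/3}.$$

(iii) For every $\theta\in\Theta$ and every $\rho$ admissible at $\theta$, the posterior satisfies
$$\mathbb E_\theta\int h^2(\theta,\theta')\,w(d\theta'\mid X^N)\le c\rho^2 .$$

(iv) For the same $\theta$ and $\rho$,
$$\Big|\mathbb E_\theta\log\frac{Z_w(X^N)}{q_\theta(X^N)}\Big|\le cN\rho^2 .$$

Some enlargement in (ii) is needed, since $w$ need not charge $A$ itself. Parts (iii) and (iv) hold even off the support of $w$. By (iv), the evidence pays only for the local effective dimension $N\rho^2$. The volume penalty behind the Lindley–Bartlett paradox is absent.

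### D. The learning curve

For $1\le m\le N$, put $\Lambda=\max_\pi(I_{N+m}-I_N)$. Monotonicity of $G_n$ gives
$$g_{N+m}\le \Lambda/m\le g_{N+1},\qquad \Lambda\le K. \tag{4}$$

**Theorem 3.** Assume (1), and let $0<\delta<1$.

(i) With the maximum taken over submodels,
$$\Big|\,\Lambda-\max_A\log\frac{\Omega_{N+m}^\epsilon(A)}{\Omega_N^\epsilon(A)}\Big|\le c\,(\sigma+\log N).$$

(ii) Some randomized estimator $\hat q$ based on $N+m$ observations satisfies, for every $\theta$,
$$P_\theta\Big(\mathrm{KL}(q_\theta\|\hat q)>\frac{\Lambda+17\sigma/\sqrt\delta}{m}\Big)\le\delta .$$

(iii) For every randomized estimator $\hat q$ based on $N$ observations, there is a $\theta$ with
$$P_\theta\Big(\mathrm{KL}(q_\theta\|\hat q)\le\frac{\Lambda-c\,\sigma/\sqrt\delta}{m}\Big)\le\delta .$$

Suppose now that the model is fixed, $g_n$ is regularly varying, and $K/\log^2N\to\infty$. Choose $m=o(N)$ with $m\gg N/\sqrt K$. Then (4) and part (i) give
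$$g_N\sim\frac1m\max_A\log\frac{\Omega_{N+m}^\epsilon(A)}{\Omega_N^\epsilon(A)} . \tag{5}$$
Thus the minimax risk, constant included, is the fastest rate at which any submodel gains distinguishable distributions.

In the same regime, (ii) and (iii) give a zero–one law. The smallest loss attainable uniformly with probability $p$ is $(1+o(1))g_N$ for every fixed $p\in(0,1)$. Success with probability 1% is asymptotically as costly as success with probability 99%.

### E. The learning capacity

Equipartition suggests that $\overline C$ is of order $K$. A prior supported on barely distinguishable distributions instead releases its generalization error abruptly, as at a first-order transition. The randomness of the data limits how abrupt this can be.

**Theorem 4.** Assume (1), and put $\tau=6\sigma+\log(2BN+1)$. If $Ng_{2N}\ge2\tau$, then
$$\max_\pi\overline C(\pi)\ge\frac{(Ng_{2N})^2}{12\tau}.$$
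If also $\chi^2(q_{\theta'}\|q_\theta)\le Bh^2(\theta,\theta')$ for all pairs, then, with no restriction on $Ng_{2N}$,
$$\max_\pi\overline C(\pi)\le c\,\big(Ng_{\lceil N/3\rceil}\big)^{3/2}.$$

Both families of examples in Sec. II A satisfy the $\chi^2$ condition for a suitable $B$. Under that condition, in the regime of (5), the two bounds give $\max_\pi\overline C\asymp K^{3/2}$.

### F. Examples

#### 1. A normal model

*Model:* Let $q_\theta$ be normal with identity covariance and mean in the unit ball of $\mathbb R^d$. Condition (1) holds with an absolute constant. The flat-prior predictor gives $g_n\le\frac d2\log\frac n{n-1}$, so $K=O(d)$ for $N\ge4$.

*Analysis:* For $N=d$, the sample mean is the output of a Gaussian channel with blocklength $d$ and unit power. By [7, Theorem 54],
$$\log\Omega_N^\epsilon=\tfrac d2\log2+\sqrt{3d/8}\;z_\epsilon+O(\log d),$$
where $z_\epsilon$ is the standard normal $\epsilon$-quantile. Since $I_N^*$ does not depend on $\epsilon$, the error in (2) cannot be replaced by $o(\sqrt K)$.

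The large-sample GPI prior of [1] has mass $V(N/2\pi)^{d/2}e^{-d}$, where $V$ is the volume of the ball. The uniform prior gives
$$I_N^*\ge\log[V(N/2\pi)^{d/2}]-d/2 .$$
By Theorem 1, that Akaike normalization undercounts by a factor of at least $e^{d/2-O(\sqrt d)}$.

#### 2. A model with rare, decisive observations

*Model:* Each observation reveals $\theta\in\{1,\dots,M\}$ with probability $1/(4N)$ and is blank otherwise. Condition (1) fails.

*Analysis:* The whole sample is blank with probability at least $3/4$, so $\Omega_N^{1/2}=1$. However, $I_N^*\ge(1-e^{-1/4})\log M$ and $K\le\frac14\log M$. The discrepancy is of order $K$, so Theorem 1 needs some tail condition.

## IV. Discussion

### A. Comparison with existing approaches

(i) *Counting and capacity.* Refs. [2, 3] count distributions asymptotically in regular models. Merhav and Feder [8] relate redundancy to capacity and random coding. Mourtada [9] gives nonasymptotic geometric descriptions of universal coding in Gaussian models. Passing from a variance bound to a coding theorem is classical [10], and Polyanskiy and Verdú [11] use Poincaré inequalities for this purpose. Their variance bounds are proportional to the blocklength, which here would give an error $\sqrt N$. Lemma 1 replaces $N$ by $K$.

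(ii) *Objective priors.* Mattingly, Transtrum, Abbott and Machta [12] advocate maximizing $I_N$ at finite sample size and study the resulting discrete priors. Ghosal, Ghosh and van der Vaart [13] obtain contraction rates for priors built on nets. Our prior solves the entropy equation of [1], and its local mass bounds follow from maximality. The last step of our contraction proof follows [13, 14]. Austin [15] relates dual total correlation to mixtures of product measures, and the subadditivity in Appendix C is of that type.

(iii) *Minimax risk.* The entropy characterizations in [4, 5] lose constant factors. So do the strong converse bounds of [16]. The identification of minimax risk with a maximal conditional information is known [17]. Theorem 3 turns it into a count and a zero–one law.

(iv) *Rounding of transitions.* Theorem 4 is analogous to the finite-size bounds for disordered systems in [18]. Dytso et al. [19] bound the width of transitions in Gaussian channels of finite dimension. Our upper bound uses the shuffling device of Axelrod et al. [20].

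### B. Limitations

We do not claim that the exponent $2/3$ is optimal. The measure in Theorem 2 is not claimed to be unique or easy to compute. Its entropy is shown to vanish only on its support, so the theorem does not establish the exact agreement with AIC sought in [1]. Eq. (5) characterizes the sharp constant, but the counts must still be evaluated in each model.

### C. Conclusion

For compact models satisfying (1), the Gibbs entropy has the meaning proposed in [1] once it is optimized over priors. The optimizing measure is a usable objective prior, and the count that it represents controls the minimax learning curve.

## Appendix A: Preliminaries

### 1. Divergences

Condition (1) makes all members of $\Theta$ mutually absolutely continuous. With $\ell=\log(q_\theta/q_{\theta'})$, we have $\mathrm{KL}(q_\theta\|q_{\theta'})=\int q_\theta(\ell-1+e^{-\ell})$. The integrand is at most $\frac12\ell^2\max(q_\theta,q_{\theta'})$. Hence
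$$\mathrm{KL}(q_\theta\|q_{\theta'})\le Bh^2(\theta,\theta')\le2B. \tag{A1}$$
In particular $g_n\le 2B$, and so $g_{\lfloor N/2\rfloor}^2\le2BK/N\le\sigma^2$.

Now let $p$ be any density and $\ell=\log(q_\theta/p)$. From $\log y\le y-1$ we obtain
$$\mathbb E_\theta\,\ell_-^2\le4h^2(q_\theta,p)\le4\,\mathrm{KL}(q_\theta\|p). \tag{A2}$$
If $p=\int q_{\theta'}\,\nu(d\theta')$ is a mixture, Jensen's inequality gives $\ell_+^2\le\int\log^2(q_\theta/q_{\theta'})\,d\nu$. Combining this with (1), (A2), convexity of $h^2$ and $B\ge4$,
$$\mathbb E_\theta\,\ell^2\le2B\int h^2(\theta,\theta')\,\nu(d\theta'). \tag{A3}$$

### 2. Comparing priors

For every density $Q$ on samples of size $n$,
$$I_n(\pi)\le\int\mathrm{KL}\big(q_\theta(x^n)\,\|\,Q\big)\,d\pi, \tag{A4}$$
since the difference is $\mathrm{KL}(Z_\pi\|Q)$. With (A1), this gives $I_n^*(\mathcal B(\theta,t))\le nBt^2$.

Let $\pi_A$ be $\pi$ conditioned on a set $A$ of positive mass. From $Z_\pi\ge\pi(A)Z_{\pi_A}$ and (A4),
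$$\int D_n(\theta;\pi)\,d\pi_A+\log\pi(A)\ \le\ I_n(\pi_A)\ \le\ \int D_n(\theta;\pi)\,d\pi_A. \tag{A5}$$

### 3. Maximizing priors

The function $D_n(\theta;\pi)$ is jointly continuous, with the weak topology on priors. To see this, take a convergent sequence of arguments. Both $q_\theta(x^n)$ and $Z_\pi$ converge in $L^1$, because $\theta\mapsto q_\theta(x^n)$ is continuous into $L^1$ on a compact set. By (A3), applied to each predictive factor of $Z_\pi$, we have $\mathbb E_\theta i_n^2\le4Bn^2$. Cauchy–Schwarz then makes the integrands $q_\theta(x^n)\,i_n$ uniformly integrable, and Vitali's theorem applies.

Consequently every finite linear combination $F=\sum a_nI_n$ attains its maximum. For $\pi_t=(1-t)\pi+t\delta_\theta$, two applications of (A4) give
$$\int D_n(\cdot\,;\pi_t)\,d(\pi_t-\pi)\le I_n(\pi_t)-I_n(\pi)\le\int D_n(\cdot\,;\pi)\,d(\pi_t-\pi).$$
So the derivative of $I_n(\pi_t)$ at $t=0$ is $D_n(\theta;\pi)-I_n(\pi)$. At a maximizer $\pi$ of $F$, therefore,
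$$\sum a_nD_n(\theta;\pi)\le F(\pi)\quad\text{for all }\theta,\ \text{with equality on }\operatorname{supp}\pi. \tag{A6}$$
Equality follows by integrating against $\pi$ and using continuity.

For $F=G_n$, (A6) says that the Bayes predictor of a maximizer has risk at most $g_n$ everywhere. Hence $g_n$ is the minimax risk. All of this applies equally to submodels.

### 4. Proof of Lemma 1

Let $\hat q_n$ be the posterior predictive density given $X^{n-1}$, and put $\ell_n=\log[q_\theta(X_n)/\hat q_n(X_n)]$. Let $\theta'$ be a posterior draw given $X^{n-1}$. The pairs $(\theta,\hat q_n)$ and $(\theta',\hat q_n)$ have the same law. By (A3) and the triangle inequality,
$$\mathbb E\,\ell_n^2\le2B\,\mathbb E\,h^2(\theta,\theta')\le8B\,\mathbb E\,h^2(q_\theta,\hat q_n)\le8BG_n. \tag{A7}$$

For independent variables, the Efron–Stein inequality states that $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$ whenever $f_j$ does not depend on the $j$th variable [21]. Apply it given $\theta$, with $f=i_n$ and $f_j$ the same statistic computed without $X_j$. Each difference $f-f_j$ has the law of $\ell_n$. Averaging over $\theta$ and using (A7) proves the lemma. ∎

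## Appendix B: Proof of Theorem 1

### 1. Lower bound in (2)

Feinstein's lemma [10] states that for every prior on $A$ and every $\gamma>0$,
$$\Omega_n^\epsilon(A)\ge\gamma\,[\epsilon-P(i_n<\log\gamma)].$$
Take a maximizer of $I_n$. By (A6), $D_n=I_n^*(A)$ on its support. For $\log\gamma=I_n^*(A)-\sigma\sqrt{2/\epsilon}$, Lemma 1 bounds the probability by $\epsilon/2$.

### 2. Upper bound in (2)

Take $\theta_j,E_j$ as in the definition of $\Omega_n^\epsilon$. Let $J$ be a uniform index, $\pi$ the law of $\theta_J$, and $\kappa=1-\epsilon$. Since the events are disjoint,
$$P(X^n\in E_J,\ i_n\le\log M-u)\le e^{-u}\sum_j\int_{E_j}Z_\pi\le e^{-u}.$$
With $u=\log(4/\kappa)$, it follows that $i_n>\log M-u$ with probability at least $3\kappa/4$. By Lemma 1, $|i_n-D_n|>2\sigma/\sqrt\kappa$ with probability at most $\kappa/4$. Thus the set
$$\{\theta:\ D_n(\theta;\pi)>\log M-u-2\sigma/\sqrt\kappa\}$$
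has prior mass at least $\kappa/2$. Conditioning on it and using (A5) gives the bound.

### 3. Nearly identifiable priors

**Lemma 2.** Let $\lfloor N/2\rfloor\le n\le2N$, $u>0$ and $M=\lceil e^{I_n^*(A)-u}\rceil$. Some uniform prior on a list of $M$ points of $A$ satisfies
$$\log M-2\sigma^2/u\le I_n\le I_{n'}\le\log M\qquad\text{for all }n'\ge n .$$

*Proof.* Draw the list independently from a maximizer of $I_n$, and choose a uniform index $J$. Apply Jensen's inequality to the $M-1$ points that did not generate the data. The conditional entropy of $J$, averaged over lists, satisfies
$$\mathbb E\,H(J\mid X^n)\le\mathbb E\log\big(1+(M-1)e^{-i_n}\big)\le\mathbb E\log(1+e^{Y-u}).$$
Here $i_n$ refers to the maximizer, and $Y=I_n^*(A)-i_n$ has $\mathbb EY^2\le\sigma^2$. Moreover,
$$\log(1+e^{Y-u})\le e^{-u/2}+(Y-u/2)_+\le\frac1u+\frac{Y^2}{2u}.$$
So some list has $H(J\mid X^n)\le2\sigma^2/u$. For that list, $I_n=\log M-H(J\mid X^n)$. ∎

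### 4. Proof of (3)

The upper bound follows from $W\le I_N$. For the lower bound, apply Lemma 2 with
$$m=\lceil N/(2\sigma^{2/3})\rceil,\qquad n=N-m,\qquad u=\sigma^{4/3}.$$
The resulting prior $\pi_1$ satisfies $I_N\ge\log M-2\sigma^{2/3}$ and $mG_N\le I_N-I_n\le2\sigma^{2/3}$. Also,
$$I_N^*(A)-I_n^*(A)\le mK/N\le K/(2\sigma^{2/3})+\sigma\le2\sigma^{4/3}.$$
Therefore
$$W(\pi_1)\ge\log M-6\sigma^{4/3}\ge I_N^*(A)-9\sigma^{4/3}. \tag{B1}$$
This completes the proof. ∎

## Appendix C: Proof of Theorem 2

### 1. A variational principle

For a finite measure $v$ of mass $|v|$, define
$$\Phi(v)=\int[1-\overline S(\theta;v)]\,dv=|v|\big[1-\log|v|+W(v/|v|)\big],$$
with $\Phi(0)=0$. For a fixed normalized prior, the maximum over the mass is $e^W$, attained at mass $e^W$. Hence the maximizers of $\Phi$ are the measures $w=e^{W^*(\Theta)}\pi$ with $\pi$ maximizing $W$.

Apply (A6) to $W=NI_{N-1}-(N-1)I_N$. It gives $\overline S(\cdot\,;w)\ge0$, with equality on the support. Conversely, every indifferent $v$ has $\Phi(v)=|v|$. So the heaviest indifferent measures are exactly the maximizers of $\Phi$. This proves (i).

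### 2. Upper bounds on mass

For two measures with evidences $Z_1,Z_2$, put $Z=Z_1+Z_2$ and
$$H_n=\int\Big[Z_1\log\frac Z{Z_1}+Z_2\log\frac Z{Z_2}\Big]dx^n .$$
This is the total mass times the conditional entropy, given $X^n$, of the label indicating which measure supplied $\theta$. It is nonnegative and nonincreasing in $n$. Direct substitution gives
$$\Gamma:=\Phi(v_1)+\Phi(v_2)-\Phi(v_1+v_2)=H_N+N(H_{N-1}-H_N)\ge0. \tag{C1}$$

Split a maximizer $w$ into its restrictions to $A$ and to the complement. The second restriction has $\Phi\le\Phi(w)$, so (C1) forces $\Phi(w|_A)\ge0$. Consequently
$$\log w(A)\le1+I_N^*(A). \tag{C2}$$
Together with (2), this is the first assertion of (ii).

### 3. Distant shells

Let $\mathcal R_t(\theta)=\{\theta':t<h(\theta,\theta')\le2t\}$.

**Lemma 3.** If $\rho$ is admissible at $\theta$, $t\ge\rho$ and $n\in\{N-1,N\}$, then
$$\int\sqrt{q_\theta(x^n)\,Z_{w|\mathcal R_t(\theta)}(x^n)}\;dx^n\le7e^{-Nt^2/32}.$$

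*Proof.* Put $s=t/\sqrt{32B}$, and take a maximal subset of the shell with pairwise distances greater than $s$. The minimax estimator for $\mathcal B(\theta,2t)$ from $n_0-1$ observations has mean squared Hellinger error at most $s^2/8$. Rounding it to the nearest point of the subset identifies the truth with probability at least $1/2$. Fano's inequality and (A4) bound the size of the subset by
$$4e^{8B(n_0-1)t^2}\le4e^{Nt^2/64}.$$

Partition the shell into cells, each contained in the ball of radius $s$ around one of these points. By (C2), each cell has mass at most $e^{1+Nt^2/32}$.

Every mixture $p$ over a cell lies within distance $s$ of the center of its ball, by convexity of $h^2$. Thus $h(q_\theta,p)\ge t/2$ and $\int\sqrt{q_\theta p}\le e^{-t^2/8}$. The normalized evidence of a cell is a product of predictive densities, each of which is such a mixture. Integrating one observation at a time bounds its affinity with $q_\theta(x^n)$ by $e^{-nt^2/8}\le e^{-Nt^2/16}$.

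Summing over cells gives at most $4e^{Nt^2/64}\cdot e^{1/2+Nt^2/64}\cdot e^{-Nt^2/16}$. ∎

### 4. Lower bounds on mass

If $w$ were too light near $A$, we could improve $\Phi$ by replacing that part of $w$.

**Lemma 4.** Let $\pi_1$ be uniform on a list $\theta_1,\dots,\theta_M\in A$, and let $\rho$ be admissible at each $\theta_j$. Put $W_1=W(\pi_1)$ and $\lambda=e^{W_1}/M$. If $\lambda\ge e^{-N\rho^2/32}$, then
$$\log w(A^\rho)\ge W_1-2\log(4b),\qquad b=1+I_N^*(A^\rho)-W_1 .$$

*Proof.* Let $v_0=w|_{A^\rho}$, $v_2=w-v_0$ and $v_1=\lambda\sum_j\delta_{\theta_j}$. Then $\Phi(v_1)=M\lambda=e^{W_1}$. We bound the interaction $\Gamma$ between $v_1$ and $v_2$.

For each $j$, the shells $\mathcal R_{t_k}(\theta_j)$ with $t_k=2^k\rho$, $k\ge0$, carry all of $v_2$. Let $Z_{jk}$ be the evidence of $v_2$ restricted to the $k$th shell. From $\log(1+x)\le\sqrt x$ and Lemma 3,
$$H_N\le2\int\sqrt{Z_1Z_2}\le2\sum_{j,k}\int\sqrt{\lambda q_{\theta_j}Z_{jk}}\le14M\sqrt\lambda\sum_ke^{-Nt_k^2/32}.$$

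Given $x^{N-1}$, let $a_1,a_2$ be the posterior probabilities of the two labels, and $p_1,p_2$ their predictive densities. By convexity, the information in $X_N$ about the label is at most
$$a_1a_2\,[\mathrm{KL}(p_1\|p_2)+\mathrm{KL}(p_2\|p_1)].$$
Joint convexity and (A1) therefore give
$$H_{N-1}-H_N\le2B\sum_{j,k}4t_k^2\int\frac{\lambda q_{\theta_j}Z_{jk}}{Z}\,dx^{N-1}.$$
Since $Z\ge\lambda q_{\theta_j}+Z_{jk}$, the integrand is at most $\frac12\sqrt{\lambda q_{\theta_j}Z_{jk}}$. Using Lemma 3 again,
$$\Gamma\le M\sqrt\lambda\sum_k(14+28BNt_k^2)e^{-Nt_k^2/32}\le\tfrac12M\sqrt\lambda\,e^{-N\rho^2/64}\le\tfrac12e^{W_1}.$$
The middle inequality holds because $N\rho^2\ge L$ and $L$ is large.

Subadditivity and maximality now give
$$\Phi(v_0)+\Phi(v_2)\ge\Phi(w)\ge\Phi(v_1+v_2)\ge\Phi(v_2)+\tfrac12e^{W_1}.$$
Writing $|v_0|=ye^{W_1}$, we obtain $y(b-\log y)\ge1/2$, where $b\ge1$. If $y<1$, the left side is at most $(b+1)\sqrt y$. In either case $y\ge(4b)^{-2}$. ∎

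To finish (ii), take the prior in (B1) and $\rho=\rho_N$. We have $K\le K'$ and
$$-\log\lambda\le6\sigma^{4/3}\le96BK'\le N\rho^2/32$$
for large $L$, so Lemma 4 applies.

It remains to bound $b$. Take a maximal subset of $A$ with pairwise distances greater than $\rho$. Rounding the minimax estimator identifies its points with error at most $4g_{n_0}/\rho^2\le1/2$. Its size is therefore at most $\Omega_N^{1/2}(A)$.

The balls of radius $2\rho$ around these points cover $A^\rho$. Use (A4), with $Q$ the uniform mixture of the sample densities at their centers:
$$I_N^*(A^\rho)\le\log\Omega_N^{1/2}(A)+4BN\rho^2\le W_1+cK'.$$
The last step uses (2) and (B1). Thus $b\le cK'$. Lemma 4, (B1) and (2) now give the second assertion of (ii).

### 5. The posterior and the evidence

Apply Lemma 4 to $A=\{\theta\}$, with $M=\lambda=1$ and $b\le1+BN\rho^2$. It gives $\log w(\mathcal B(\theta,\rho))\ge-cN\rho^2$.

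Let $\nu$ be the normalized restriction of $w$ to this ball, and put
$$Y=\int\log\frac{q_\theta(X^N)}{q_{\theta'}(X^N)}\,\nu(d\theta').$$
By Jensen's inequality,
$$\log[Z_w(X^N)/q_\theta(X^N)]\ge-cN\rho^2-Y. \tag{C3}$$
By (1) and (A1), both the mean and the variance of $Y$ are at most $BN\rho^2$.

Let $t$ exceed a large constant multiple of $\rho$. On the event $Y\le Nt^2/64$, (C3) gives $q_\theta/Z_w\le e^{Nt^2/32}$. Bound the posterior mass of the shell by its square root on this event, and use Chebyshev's inequality off it. Lemma 3 yields
$$\mathbb E_\theta\,w(\mathcal R_t(\theta)\mid X^N)\le7e^{-Nt^2/64}+\frac{cN\rho^2}{(Nt^2)^2}.$$
Multiplying by $4t^2$ and summing over dyadic $t$ proves (iii).

The lower bound in (iv) follows from (C3). For the upper bound, Jensen's inequality, (C2) and Lemma 3 give
$$\mathbb E_\theta\log\frac{Z_w}{q_\theta}\le2\log\Big[\sqrt{w(\mathcal B(\theta,\rho))}+7\sum_{k\ge0}e^{-4^kN\rho^2/32}\Big]\le cN\rho^2 .$$
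This completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $\pi$ attain $\Lambda$. By (A6), $D_{N+m}-D_N=\Lambda$ on its support.

### 1. Counting

Every submodel has $I_{N+m}^*(A)-I_N^*(A)\le\Lambda$. Conversely, $0\le D_N(\theta;\pi)\le2BN$. So for some integer $a$, the closed set
$$A=\{\theta\in\operatorname{supp}\pi:\ a\le D_N(\theta;\pi)\le a+1\}$$
has mass at least $1/(2BN+1)$. By (A4), $I_N^*(A)\le a+1$. By (A5), $I_{N+m}^*(A)\ge a+\Lambda-\log(2BN+1)$. Hence
$$I_{N+m}^*(A)-I_N^*(A)\ge\Lambda-1-\log(2BN+1). \tag{D1}$$
Apply (2) at both sample sizes to obtain (i).

### 2. Achievability

Fix any prior $\mu$, and let $A_y=\{D_{N+m}(\cdot\,;\mu)-D_N(\cdot\,;\mu)>\Lambda+y\}$. If $\mu(A_y)>0$, both sides of (A5) together give $\Lambda\ge\Lambda+y+\log\mu(A_y)$. Thus $\mu(A_y)\le e^{-y}$.

Let $\bar q$ be the average of the predictive densities $\hat q_{N+1},\dots,\hat q_{N+m}$. By convexity,
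$$m\,\mathrm{KL}(q_\theta\|\bar q)\le\sum_{n=N+1}^{N+m}\mathrm{KL}(q_\theta\|\hat q_n)=i_{N+m}-i_N-\Delta .$$
Here $\Delta$ is the sum of the martingale differences $\ell_n-\mathrm{KL}(q_\theta\|\hat q_n)$. By (A7), $\mathbb E\Delta^2\le8B\Lambda\le\sigma^2$. Lemma 1 and Chebyshev's inequality give
$$P\big(m\,\mathrm{KL}(q_\theta\|\bar q)>\Lambda+4y\big)\le3\sigma^2/y^2+e^{-y}\le4\sigma^2/y^2 .$$
For $y=4\sigma/\sqrt\delta$, this is $\delta/4$.

Now take a finite net $F\subset\Theta$. The vectors of failure probabilities of randomized mixture-valued estimators form a convex subset of $[0,1]^F$. For every prior on $F$, we have found such a vector with average at most $\delta/4$. By separation, one estimator has failure probability at most $\delta/2$ at every point of $F$.

Choose $F$ so fine that passing from $\theta$ to its nearest net point has two effects. It changes the sample law by at most $\delta/2$ in total variation, and it changes the loss of every mixture by at most $1/m$. The latter is possible because $D_1$ is uniformly continuous. This proves (ii).

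### 3. Strong converse

Let $\theta\sim\pi$, let $\hat q$ be based on $X^N$, and put $\ell=\log(q_\theta/\hat q)$. Write
$$T:=\sum_{j=N+1}^{N+m}\ell(X_j)=i_{N+m}-i_N+U,$$
where $U$ is the log-ratio of the Bayesian joint predictive density of the new observations to $\prod_j\hat q(X_j)$. Since $\mathbb Ee^{-U}\le1$, Lemma 1 gives
$$P(T\le\Lambda-3y)\le2\sigma^2/y^2+e^{-y}\le3\sigma^2/y^2. \tag{D2}$$

The estimator is arbitrary, so $\ell$ may have a heavy upper tail. We use Feige's inequality [22]: a sum of independent nonnegative variables, each of mean at most one, is less than its mean plus one with probability at least $1/13$.

Condition on $(\theta,X^N,\hat q)$, on the event $\mathcal E=\{m\,\mathrm{KL}(q_\theta\|\hat q)\le\Lambda-x\}$ with $x>0$. By (A2) and (4), $\mathbb E\ell_+\le3B$ and $m\,\mathbb E\ell_-^2\le4K$. Feige's inequality gives
$$\sum\ell_+(X_j)\le m\,\mathbb E\ell_++3B$$
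with probability at least $1/13$. Chebyshev's inequality gives
$$\sum\ell_-(X_j)\ge m\,\mathbb E\ell_--2\sigma$$
except with probability $1/64$.

So $T\le\Lambda-x+3B+2\sigma$ with conditional probability at least $1/26$. Taking $x=3B+2\sigma+3y$ and using (D2), we get $P(\mathcal E)\le78\sigma^2/y^2$. Set $y=9\sigma/\sqrt\delta$. The average of $P_\theta(\mathcal E)$ is then at most $\delta$, which proves (iii). ∎

## Appendix E: Proof of Theorem 4

### 1. Lower bound

Put $\gamma_n=\max_\pi(G_{n-1}-G_n)$. Treating the posterior after one observation as a new prior shows that $\gamma_{n+1}\le\gamma_n$.

Let $m=\lceil2\tau/g_{2N}\rceil$. Then $m\le N$. Since $g_{2N}\le\sigma\le\tau$, also $m\le3\tau/g_{2N}$.

Apply Lemma 2 to the submodel in (D1), with $n=N+m$ and $u=\sigma$. The resulting prior satisfies
$$I_{N+m}-I_N\ge\Lambda-3\sigma-1-\log(2BN+1),\qquad I_{N+2m}-I_{N+m}\le2\sigma .$$
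By monotonicity of $G_n$ and (4),
$$m\,(G_{N+1}-G_{N+2m})\ge mg_{2N}-\tau\ge mg_{2N}/2 .$$
The difference in parentheses is a sum of fewer than $2m$ increments, each at most $\gamma_N$. Hence $\gamma_N\ge g_{2N}/(4m)\ge g_{2N}^2/(12\tau)$.

### 2. Upper bound

Fix a prior, and put $k=\lfloor(N-1)/3\rfloor$ and $g=g_{k+1}=g_{\lceil N/3\rceil}$. Project the minimax estimator based on $X^k$ onto $\Theta$ in Hellinger distance. The result $\tilde\theta$ satisfies $\mathbb E_\theta h^2(\theta,\tilde\theta)\le4g$.

The loss $\Psi=\mathrm{KL}(q_\theta\|\hat q_N)$ is symmetric in $X_1,\dots,X_{N-1}$ and has mean $G_N$. Replacing $X_{N-1}$ by a draw from $q_{\tilde\theta}$ gives a predictor that uses only $N-2$ observations. Its risk is at least $G_{N-1}$. A change of measure and symmetry give
$$G_{N-1}-G_N\le\mathbb E[\Psi\,\xi],\qquad \xi=\frac1{N-1-k}\sum_{j=k+1}^{N-1}\Big(\frac{q_{\tilde\theta}(X_j)}{q_\theta(X_j)}-1\Big).$$
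Given $(\theta,X^k)$, the summands are independent and centered. The $\chi^2$ condition therefore gives $\mathbb E\xi^2\le12Bg/N$.

To bound $\Psi$, compute three copies of $\tilde\theta$ on disjoint blocks, with Hellinger errors $e_1,e_2,e_3$. Let $\check\theta$ be a member of the closest pair. Its error is at most three times the median of the $e_j$. The copies are independent given $\theta$, so
$$\mathbb E\,h^4(\theta,\check\theta)\le81\sum_{i<j}\mathbb E\,e_i^2e_j^2\le cg^2 .$$
Let $\theta'$ be a posterior draw given $X^{N-1}$. By convexity, (A1) and the equality in law of $(\theta,\check\theta)$ and $(\theta',\check\theta)$,
$$\mathbb E\Psi^2\le B^2\,\mathbb E\,h^4(\theta,\theta')\le16B^2\,\mathbb E\,h^4(\theta,\check\theta)\le cg^2 .$$
Cauchy–Schwarz gives $N^2(G_{N-1}-G_N)\le c(Ng)^{3/2}$. ∎

## References

[1] C. H. LaMont and P. A. Wiggins, *On the correspondence between thermodynamics and inference*, arXiv:1706.01428.

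[2] V. Balasubramanian, Neural Comput. **9**, 349 (1997).

[3] I. J. Myung, V. Balasubramanian and M. A. Pitt, Proc. Natl. Acad. Sci. USA **97**, 11170 (2000).

[4] L. Birgé, Z. Wahrsch. Verw. Gebiete **65**, 181 (1983); Y. Yang and A. Barron, Ann. Statist. **27**, 1564 (1999).

[5] S. Shrotriya and M. Neykov, *Revisiting Le Cam's equation: exact minimax rates over convex density classes*, arXiv:2210.11436.

[6] T. S. Han, Inform. Control **36**, 133 (1978).

[7] Y. Polyanskiy, H. V. Poor and S. Verdú, IEEE Trans. Inform. Theory **56**, 2307 (2010).

[8] N. Merhav and M. Feder, IEEE Trans. Inform. Theory **41**, 714 (1995).

[9] J. Mourtada, *Universal coding, intrinsic volumes, and metric complexity*, arXiv:2303.07279.

[10] A. Feinstein, IRE Trans. Inform. Theory **4**, 2 (1954); Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning* (Cambridge), Ch. 18.

[11] Y. Polyanskiy and S. Verdú, IEEE Trans. Inform. Theory **60**, 5 (2014).

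[12] H. H. Mattingly, M. K. Transtrum, M. C. Abbott and B. B. Machta, *Maximizing the information learned from finite data selects a simple model*, arXiv:1705.01166.

[13] S. Ghosal, J. K. Ghosh and A. W. van der Vaart, Ann. Statist. **28**, 500 (2000).

[14] S. Walker, Ann. Statist. **32**, 2028 (2004).

[15] T. Austin, *Multi-variate correlation and mixtures of product measures*, arXiv:1809.10272.

[16] R. Venkataramanan and O. Johnson, Electron. J. Statist. **12**, 1126 (2018).

[17] Y. Fogel and M. Feder, *Universal batch learning with log-loss*, Proc. IEEE ISIT (2018).

[18] J. T. Chayes, L. Chayes, D. S. Fisher and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).

[19] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor and S. Shamai, *On the minimum mean p-th error in Gaussian noise channels and its applications*, arXiv:1607.01461.

[20] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant, *On the statistical complexity of sample amplification*, arXiv:2201.04315.

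[21] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Theorem 3.1.

[22] U. Feige, SIAM J. Comput. **35**, 964 (2006), Theorem 1.
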